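# The eigenvalue bound on the maximum cut beyond weakly bipartite graphs

Claude

*Autonomous unpublished manuscript*

Delorme and Poljak proved that their eigenvalue bound $\varphi(G)$ is at most $1.1306\ldots$ times the maximum cut $\mathrm{mc}(G)$ when $G$ is weakly bipartite and has nonnegative weights. For arbitrary graphs with nonnegative weights, the best factor is the Goemans–Williamson constant $\beta=1.1382\ldots$. We give two extensions of the first result, both for nonnegative weights.

If the odd cycle relaxation has value at most $\gamma\,\mathrm{mc}(G)$, where $1\le\gamma\le1.0781\ldots$, then $\varphi(G)\le\frac{5\gamma}{4}\sin^2\!\big(\frac{2\pi}{5\gamma}\big)\,\mathrm{mc}(G)$. This factor is best possible for each such $\gamma$, and the two ends of the range give the two constants above. If $G$ has no odd $K_t$ minor, then $\varphi(G)\le(\beta-t^{-C})\,\mathrm{mc}(G)$, where $C$ is an absolute constant that we do not compute.

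*Key words:* Max-cut, eigenvalues, semidefinite relaxation, odd minors.

## 1. Introduction

Throughout, $G=(V,E)$ is a graph with nonnegative edge weights $w_e$ of total $W>0$, and $\mathrm{mc}(G)$ is the largest weight of a cut. Let $L$ be the Laplacian matrix of $G$. Delorme and Poljak [5] studied the upper bound

$$\varphi(G)=\min_{\sum u_i=0}\tfrac14|V|\,\lambda_{\max}(L+\mathrm{diag}(u))$$

on $\mathrm{mc}(G)$. Another upper bound is the *odd cycle relaxation*

$$\mathrm{lp}(G)=\max\Big\{\sum_e w_ey_e:\ 0\le y_e\le1,\ \sum_{e\in c}y_e\le|c|-1\text{ for all odd cycles }c\Big\}.$$

A graph is *weakly bipartite* if $\mathrm{lp}=\mathrm{mc}$ for all nonnegative weights. Planar graphs are examples. For weakly bipartite graphs, Theorem 5 of [5] gives

$$\varphi(G)\le\frac{25+5\sqrt5}{32}\,\mathrm{mc}(G).\tag{1}$$

It was conjectured in [5] that this factor holds in general. Goemans and Williamson [11] proved $\varphi(G)\le\beta\,\mathrm{mc}(G)$ for all graphs, with $\beta=1.1382\ldots$, and Feige and Schechtman [9] showed that $\beta$ cannot be lowered. We ask what becomes of (1) when its hypothesis is relaxed.

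Section 2 fixes the notation. In Section 3 we replace the equality $\mathrm{lp}=\mathrm{mc}$ by an inequality, required only for the given weights. We prove that

$$\mathrm{lp}(G)\le\gamma\,\mathrm{mc}(G)\quad\Longrightarrow\quad\varphi(G)\le\frac{5\gamma}{4}\sin^2\!\Big(\frac{2\pi}{5\gamma}\Big)\,\mathrm{mc}(G)\tag{2}$$

for $1\le\gamma\le\gamma^*=1.0781\ldots$, and that the factor is best possible throughout this range. The case $\gamma=1$ contains (1), and at $\gamma=\gamma^*$ the factor is $\beta$.

Sections 4, 5 and 6 relax the hypothesis structurally. By a theorem of Guenin [12], the weakly bipartite graphs are those with no odd $K_5$ minor. We prove that

$$\varphi(G)\le(\beta-t^{-C})\,\mathrm{mc}(G)\tag{3}$$

whenever $G$ has no odd $K_t$ minor, for any $t\ge3$. On the way we obtain the factor $\beta-(d+1)^{-C}$ for graphs that have an orientation with out-degrees at most $d$. In particular, the worst ratio is below $\beta$ on every proper minor-closed class. The absolute constant $C$ is not computed, so the numerical value in (1) is recovered from (2) and not from (3).

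The closest predecessor of (2) is Poljak's inequality $\varphi(G)\le1.131\,\mathrm{lp}(G)$ [15], which improves on $\beta$ only for $\gamma<1.007$. For triangle-free graphs, (2) follows from the analysis of large cuts in [11]. We use the same convexity argument and add a treatment of triangles. The examples showing sharpness are those of [9].

Improving a hyperplane cut by moving vertices near the hyperplane is an idea of Feige, Karpinski and Langberg [7]. It was developed for bounded maximum degree in [13, 2], and for bounded dimension in [4]. The best gain for maximum degree $d$ has order $1/(d\log d)$ [2]. All these papers add triangle inequalities to the relaxation, so they do not bound $\varphi(G)$. Without those inequalities, the edges at a vertex may leave it in opposite pairs, and then moving one vertex gains nothing. For $\varphi(G)$ itself, Goemans (see [1]) and Avidor and Zwick [1] improved on $\beta$ when the optimal vectors have dimension two and three, respectively. Inequality (3) needs no added constraints and no bound on the degrees or the dimension.

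## 2. The vector form of the bound $\varphi(G)$

Assign a unit vector $v_i$ to each vertex. For an edge $e=ij$, let $\theta_e$ be the angle between $v_i$ and $v_j$. Put $h(x)=\sin^2(\pi x/2)$. By semidefinite duality [16, 11],

$$\varphi(G)=\max\sum_e w_e\,h(\theta_e/\pi),\tag{4}$$

where the maximum is over all assignments in all dimensions.

For a standard Gaussian vector $g$, the signs of the numbers $\langle g,v_i\rangle$ define the *hyperplane cut* of [11]. It contains $e$ with probability $\theta_e/\pi$. Hence

$$H:=\sum_e w_e\theta_e/\pi\le\mathrm{mc}(G),$$

and the three angles of a triangle of $G$ sum to at most $2\pi$.

The constant $\beta$ is the maximum of $h(x)/x$ on $(0,1]$. It is attained only at $x^*=0.7420\ldots$. The angle $\theta^*=\pi x^*$ solves $\tan(\theta/2)=\theta$, and so

$$2\pi/3<\theta^*<3\pi/4.$$

We set $\gamma^*=4/(5x^*)$. All constants implied by $O(\cdot)$ are absolute.

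## 3. The function $\varphi$ and the odd cycle relaxation

This section proves (2) and its sharpness. We begin with an estimate for one edge and for one triangle.

**Lemma 1.** *Let $x^*\le p\le1$, and let $\ell(x)=ax+b$ be the tangent to $h$ at $p$. Then $a,b\ge0$ and $h\le\ell$ on $[0,1]$. If $x_1,x_2,x_3\in[0,1]$ have sum at most $2$, then*

$$\sum_k h(x_k)\le a\sum_k x_k+\tfrac52b.$$

**Proof.** The function $h$ is increasing, convex on $[0,\frac12]$ and concave on $[\frac12,1]$. Thus $a\ge0$. The number $b=h(p)-ph'(p)$ vanishes at $p=x^*$ and has derivative $-ph''(p)\ge0$, so $b\ge0$.

Let $\Delta=\ell-h$. On $[\frac12,1]$ this function is convex, with minimum $0$ at $p$. On $[0,\frac12]$ it is concave, with $\Delta(0)=b$ and $\Delta(\frac12)=\frac12(b+\Delta(1))$. Therefore $\Delta\ge b/2$ on $[0,\frac12]$, and $\Delta\ge0$ on $[0,1]$.

The last assertion says that $\sum_k\Delta(x_k)\ge b/2$. This is now clear if some $x_k\le\frac12$. Otherwise we use convexity and the fact that $\Delta$ decreases on $[\frac12,\frac23]$:

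$$\sum_k\Delta(x_k)\ge3\Delta(\tfrac23)=2a+3b-\tfrac94=\tfrac b2+\tfrac52\big(\ell(\tfrac45)-\tfrac9{10}\big).$$

Finally, $\ell(\frac45)\ge h(\frac45)=(5+\sqrt5)/8>\frac9{10}$. □

A *fractional triangle packing* gives each triangle $T$ a number $\alpha_T\ge0$ such that $\sum_{T\ni e}\alpha_T\le w_e$ for every edge $e$. Let $\nu$ be the maximum of $\sum_T\alpha_T$, and put $W'=W-\nu/2$.

**Theorem 1.** *If $x^*\le p\le1$ and $\mathrm{mc}(G)\ge pW'$, then*

$$\varphi(G)\le\frac{h(p)}{p}\,\mathrm{mc}(G).$$

**Proof.** Take optimal vectors in (4) and an optimal packing. The weight left outside the packing is $W-3\nu$. Apply Lemma 1 to each triangle and to the remaining weight on each edge. This gives

$$\varphi(G)\le aH+b\big(\tfrac52\nu+W-3\nu\big)=aH+bW'\le(a+b/p)\,\mathrm{mc}(G).$$

Since $ap+b=h(p)$, we are done. □

With $W$ in place of $W'$, this is the bound for large cuts in [11]. The choice $p=\frac45$ gives the following.

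**Corollary 1.** *Inequality* (1) *holds whenever $\mathrm{mc}(G)\ge(4W-2\nu)/5$.* □

**Theorem 2.** *For $1\le\gamma\le\gamma^*$,*

$$\sup\Big\{\frac{\varphi(G)}{\mathrm{mc}(G)}:\ \mathrm{lp}(G)\le\gamma\,\mathrm{mc}(G)\Big\}=\frac{5\gamma}{4}\sin^2\!\Big(\frac{2\pi}{5\gamma}\Big),$$

*where $G$ ranges over graphs with nonnegative weights.*

**Proof.** (i) *The upper bound.* By linear programming duality, there is $z\in[0,1]^E$ with $\sum w_ez_e=\nu$ whose sum on each triangle is at least $1$. Put $y_e=\frac45-\frac25z_e$. The sum of $y$ is at most $2$ on a triangle, and at most $\frac45|c|\le|c|-1$ on a longer odd cycle $c$. Hence

$$\mathrm{lp}(G)\ge\sum_e w_ey_e=\tfrac45W'.$$

So Theorem 1 applies with $p=4/(5\gamma)$.

(ii) *The lower bound.* For $\gamma=1$ take the 5-cycle. For $\gamma>1$, fix $p$ with $4/(5\gamma)<p<4/5$. Let $(X,Y)$ be a uniform pair of points of the unit sphere in $\mathbb R^n$, conditioned on its angle $\Theta$ being at least $p\pi$. The density of $\Theta$ on $[p\pi,\pi]$ is proportional to $\sin^{n-2}\theta$, so $\Theta\to p\pi$ in probability as $n\to\infty$. Feige and Schechtman [9] proved that, among measurable sets, a hemisphere has the greatest probability of separating $X$ from $Y$. That probability is $\mathbb E\Theta/\pi$.

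Partition the sphere into finitely many measurable cells of angular diameter at most $1/n$. Let $G$ be the complete graph on the cells. The weight of an edge is the probability that its two ends are the cells of $X$ and $Y$. Then $W=1$ and $\mathrm{mc}(G)\le p+o(1)$. Choosing one vector in each cell shows that $\mathrm{mc}(G)\ge H=p+o(1)$ and $\varphi(G)\ge h(p)-o(1)$.

It remains to bound $\mathrm{lp}(G)$. Join five equally spaced points on a circle of latitude of a 2-sphere into a pentagram. As the circle moves from the pole to the equator, the common angle of the five sides takes every value $\theta\in(0,4\pi/5]$. Take $\theta\ge p\pi$ and apply a uniformly random rotation of $\mathbb R^n$. Each side is then distributed as $(X,Y)$ given $\Theta=\theta$.

The five cells form a closed walk of length five, which contains an odd cycle. So any $y$ feasible for $\mathrm{lp}(G)$ has sum at most $4$ along the walk. Averaging gives

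$$\mathrm{lp}(G)\le\tfrac45+\Pr(\Theta>4\pi/5)=\tfrac45+o(1).$$

Thus $\mathrm{lp}(G)\le\gamma\,\mathrm{mc}(G)$ for large $n$, and the supremum is at least $h(p)/p$. Let $p$ decrease to $4/(5\gamma)$. □

## 4. Two rounding functions in the plane

We now prepare the proof of (3). We construct two replacements for the sign function. The first, $f_0$, depends only on $\langle g,v_i\rangle$, like the rounding functions of [8]. The second, $f_1$, depends on the projection of $g$ on the plane of an edge. An edge of angle near $\theta^*$ will gain as soon as at least one of its ends uses $f_1$.

For $z=(a,b)\in\mathbb R^2$ write

$$s(z)=\operatorname{sgn}a,\qquad\bar z=(a,-b),\qquad R_\theta z=(a\cos\theta+b\sin\theta,\,-a\sin\theta+b\cos\theta).$$

Call $f$ *symmetric* if $f(\bar z)=f(z)$. Let $D$ be the disc $|z|\le10$, and define

$$J_\theta(f,f')=\int_D\big[s(z)s(R_\theta z)-f(z)f'(R_\theta z)\big]\,dz.$$

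For symmetric functions, the substitution $z\mapsto\overline{R_\theta z}$ shows that $J_\theta(f,f')=J_\theta(f',f)$.

**Lemma 2.** *There are symmetric Lipschitz functions $f_0,f_1:\mathbb R^2\to[-1,1]$, an open interval $I$ with $\theta^*\in I\subset(2\pi/3,3\pi/4)$, and a constant $c_0>0$ such that:*

(i) *$f_0(a,b)$ depends only on $a$;*

(ii) *$f_0=f_1=s$ where $|a|\ge3$, and $f_0=f_1$ where $|z|\ge3$;*

(iii) *$J_\theta(f_0,f_1)\ge c_0$ and $J_\theta(f_1,f_1)\ge c_0$ for all $\theta\in I$.*

**Proof.** We first work at $\theta=\theta^*$ with discontinuous functions, ignoring null sets. Put

$$R=R_\theta,\qquad\sigma=\theta-\pi/2\in(\pi/6,\pi/4),\qquad\lambda=\pi/2-2\sigma\in(0,\sigma).$$

Let $\kappa(z)=-s(z)s(Rz)$. Then $\kappa(-z)=\kappa(z)$ and $\kappa(R^{-1}z)=\kappa(\bar z)$. If $z$ has argument $\psi\in(-\pi/2,\pi/2)$, then $\kappa(z)=1$ for $\psi<\sigma$ and $\kappa(z)=-1$ for $\psi>\sigma$. Consequently $m(z)=\frac12(\kappa(z)+\kappa(\bar z))$ is the indicator of the double cone of points within angle $\sigma$ of the first axis.

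Let $f=(1-2u)s$ and $f'=(1-2u')s$, with $u,u'$ symmetric. Expanding the product gives

$$\tfrac12J_\theta(f,f')=-\int_Dm\,(u+u')+2\int_D\kappa\,u\cdot(u'\circ R).\tag{5}$$

Let $S$ be the strip $1\le a\le1+\varepsilon$. Let $S_0$, $N$ and $M$ be its parts with arguments in $(-\sigma,\sigma)$, $(-\lambda,\sigma)$ and $(-\lambda,\lambda)$, respectively. Their areas satisfy

$$2|N|=|S_0|+|M|,\qquad|M|\ge2\varepsilon\tan\lambda.$$

The points of $RN$ have arguments in $(-\pi+\sigma,-\pi/2)$. So $m$ vanishes on $RN$ and on its mirror image $R^{-1}\bar N$. Define $f_0=(1-2u_0)s$ and $f_1=(1-2u_1)s$, where

$$u_0=1_S,\qquad u_1=1_{S\setminus S_0}+\tfrac12\,1_M+1_{RN}+1_{R^{-1}\bar N}.$$

The four sets in $u_1$ are disjoint, and both functions are symmetric. We have $\int_Dmu_0=|S_0|$ and $\int_Dmu_1=\frac12|M|$.

The supports of $u_0$, $u_1$ and $u_1\circ R$ lie in the union of the strips $RS$, $S$, $R^{-1}S$ and $R^{-2}S$. None of $\theta,2\theta,3\theta$ is a multiple of $\pi$, so any two of these strips meet in area $O(\varepsilon^2)$. Outside these intersections,

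$$u_0\cdot(u_1\circ R)=1_N,\qquad u_1\cdot(u_1\circ R)=\tfrac12\,1_M+\tfrac12\,1_{R^{-1}M}.$$

Also $\kappa=1$ on $N$ and on $R^{-1}M$. Hence (5) gives

$$\tfrac12J_\theta(f_0,f_1)=-|S_0|-\tfrac12|M|+2|N|+O(\varepsilon^2)=\tfrac12|M|+O(\varepsilon^2),$$

$$\tfrac12J_\theta(f_1,f_1)=-|M|+2|M|+O(\varepsilon^2)=|M|+O(\varepsilon^2).$$

Fix $\varepsilon$ so small that both numbers are positive and $S_0$ lies in $|z|<2$. Then (i) holds, and (ii) holds with $2$ in place of $3$.

Now convolve $f_0$ and $f_1$ with a smooth radial probability density of sufficiently small support. The new functions are symmetric and Lipschitz, and they satisfy (i) and (ii). They are close to the old ones in $L^1(D)$, so both integrals stay positive. Continuity in $\theta$ gives (iii). □

## 5. Sparse graphs

Here we turn Lemma 2 into a rounding procedure for graphs. Call an assignment of unit vectors *critical* if $\theta_e\in I$ for every edge. For $e=ij$, let $P_e$ be the plane spanned by $v_i$ and $v_j$.

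Suppose that each vertex $i$ has a list $L_i$ of unit vectors orthogonal to $v_i$. We say that $e=ij$ is *$\delta$-covered* if some vector of $L_i\cup L_j$ is within distance $\delta$ of $P_e$.

**Lemma 3.** *There are absolute constants $k,c_1>0$ with the following property. Let $d\ge1$ and $\delta=(d+1)^{-k}$. Suppose that the assignment is critical, each list has at most $d$ vectors, and the edges that are not $\delta$-covered have total weight at most $c_1W$. Then*

$$\mathrm{mc}(G)\ge H+c_1\delta^2W.$$

**Proof.** (i) *The rounding.* Fix a radial Lipschitz function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $D$ and $0$ for $|z|\ge11$. Let $\eta\in(0,1]$ be a scale, to be chosen in step (iv). For a vertex $i$ and $u\in L_i$, put

$$a_i=\langle g,v_i\rangle/\eta,\qquad z_u=(a_i,\langle g,u\rangle/\eta).$$

Define

$$N_1=\sum_{u\in L_i}\chi(z_u),\qquad N_2=\sum_{u\in L_i}(f_1-f_0)(z_u),\qquad X_i=f_0(a_i,0)+\frac{N_2}{\max(1,N_1)}.$$

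Since $f_1-f_0=\chi\cdot(f_1-f_0)$, we have $|N_2|\le2N_1$, and $X_i$ is a convex combination of $f_0(a_i,0)$ and the values $f_1(z_u)$. Thus $|X_i|\le1$, and $X_i=\operatorname{sgn}a_i$ when $|a_i|\ge3$. Given $g$, choose independent signs for the vertices, with means $X_i$.

Fix $e=ij$, and write $\theta=\theta_e$ and $R=R_\theta$. Let $v_i'$ be the unit vector with $v_j=\cos\theta\,v_i+\sin\theta\,v_i'$, and let $v_j'=-\sin\theta\,v_i+\cos\theta\,v_i'$. Put

$$z=(a,b)=(\langle g,v_i\rangle,\langle g,v_i'\rangle)/\eta,\qquad\text{so that}\qquad Rz=(\langle g,v_j\rangle,\langle g,v_j'\rangle)/\eta.$$

The edge is cut with probability $\theta/\pi+\Gamma_e$, where

$$\Gamma_e=\tfrac12\,\mathbb E\big[s(z)s(Rz)-X_iX_j\big].$$

(ii) *The event $z\notin D$ contributes zero to $\Gamma_e$.* Suppose that $|z|>10$ and $|a|\le3$. Then $|b|>9$, so $a_j=a\cos\theta+b\sin\theta$ has the sign of $b$ and $|a_j|>3$. The integrand is therefore $(\operatorname{sgn}a-X_i)\operatorname{sgn}b$.

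The orthogonal map $g\mapsto2\langle g,v_i\rangle v_i-g$ replaces $z$ by $\bar z$ and each $z_u$, $u\in L_i$, by $\bar z_u$. It preserves $X_i$ and the region considered, and it negates the integrand. So this region contributes zero. The same holds for the disjoint region where $|z|>10$ and $|a_j|\le3$. Elsewhere outside $D$ the integrand vanishes.

(iii) *The event $z\in D$.* For $u\in L_i$, let $\delta_u$ be the distance from $u$ to $P_e$. Let $n$ be the number of $u\in L_i$ with $\delta_u\le\eta$, and put

$$Q=\sum_{\delta_u\le\eta}\frac{\delta_u}{\eta}+\sum_{\delta_u>\eta}\frac{\eta}{\delta_u},\qquad\varepsilon_{ie}(\eta)=\frac{Q}{1+n+Q}.$$

Let $F_{ie}=f_1$ if $n\ge1$, and $F_{ie}=f_0$ if $n=0$. We claim that, for $z\in D$,

$$\mathbb E\big[\,|X_i-F_{ie}(z)|\;\big|\;z\big]=O(\varepsilon_{ie}).\tag{6}$$

Replacing $u$ by $-u$ does not change $X_i$. So we may assume that the second coordinate of $z_u$ is $\sqrt{1-\delta_u^2}\,b+\delta_u\xi_u/\eta$, where $\xi_u$ is standard normal and independent of $z$.

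Condition on $z$. If $\delta_u\le\eta$, then $\mathbb E|z_u-z|\le11\delta_u/\eta$. If $\delta_u>\eta$, then $\chi(z_u)\ne0$ with probability at most $9\eta/\delta_u$. As $\chi(z)=1$ and our functions are Lipschitz, both $|N_1-n|$ and $|N_2-n(f_1-f_0)(z)|$ have expectation $O(Q)$. Using $|N_2|\le2N_1$, we get

$$|X_i-F_{ie}(z)|=\left|\frac{N_2}{\max(1,N_1)}-\frac{n(f_1-f_0)(z)}{\max(1,n)}\right|\le\frac{2|N_1-n|+|N_2-n(f_1-f_0)(z)|}{\max(1,n)}.$$

Thus the left side of (6) is $O(Q/\max(1,n))$. It is also at most $2$, and (6) follows. The same estimate holds at $j$, with $Rz$ in place of $z$.

On $D$, the density of $z$ is $\frac{\eta^2}{2\pi}(1+O(\eta^2))$. Together with step (ii), this gives

$$\Gamma_e=\frac{\eta^2}{4\pi}\Big(J_\theta(F_{ie},F_{je})+O(\eta^2+\varepsilon_{ie}+\varepsilon_{je})\Big).\tag{7}$$

If $e$ is $\delta$-covered and $\eta\ge\delta$, then at least one of $F_{ie},F_{je}$ is $f_1$, so the term $J_\theta$ is at least $c_0$. For every edge this term is $O(1)$.

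(iv) *The choice of scale.* For fixed $i$ and $e$, let

$$\mu(\eta)=1+\sum_{u\in L_i}\frac{\eta}{\eta+\delta_u}.$$

Then $1\le\mu\le d+1$ and $\mu\le1+n+Q$. Moreover

$$\eta\mu'(\eta)=\sum_{u\in L_i}\frac{\eta\delta_u}{(\eta+\delta_u)^2}\ge\frac Q4.$$

Hence $\varepsilon_{ie}\le4\eta\mu'/\mu$, and

$$\int_\delta^{\sqrt\delta}\varepsilon_{ie}(\eta)\,\frac{d\eta}{\eta}\le4\log(d+1).$$

The interval $[\delta,\sqrt\delta]$ has measure $\frac k2\log(d+1)$ with respect to $d\eta/\eta$. So it contains an $\eta$ with $\sum_{e=ij}w_e(\varepsilon_{ie}+\varepsilon_{je})\le16W/k$. For this $\eta$ we have $\eta^2\le2^{-k}$, and (7) yields

$$\sum_ew_e\Gamma_e\ge\frac{\eta^2W}{4\pi}\big(c_0-O(c_1+2^{-k}+1/k)\big).$$

If $k$ is large and $c_1$ is small, the right side is at least $c_1\delta^2W$. □

The next lemma is the usual reduction to edges of nearly worst angle, as in [7].

**Lemma 4.** *Let $\mathcal G$ be a class of graphs closed under deleting edges, and let $0<\varepsilon\le1$. Suppose that $\mathrm{mc}(G)\ge H+\varepsilon W$ for all $G\in\mathcal G$, all nonnegative weights and all critical assignments. Then $\varphi(G)\le(\beta-c_2\varepsilon)\,\mathrm{mc}(G)$ on $\mathcal G$, where $c_2>0$ is absolute.*

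**Proof.** Put $\alpha=1/\beta$. The maximizer $x^*$ is unique and $h(x)/x\to0$ as $x\to0$. So there is $c\in(0,1)$ with $x\ge(\alpha+c)h(x)$ for all $x\in[0,1]$ such that $\pi x\notin I$.

Take optimal vectors in (4). Let $\varphi'$ be the contribution of the edges with $\theta_e\notin I$. The hyperplane cut gives

$$\mathrm{mc}(G)\ge\alpha\varphi(G)+c\varphi'.$$

Deleting these edges does not increase the maximum cut and leaves a critical assignment. Since $h\le1$, the hypothesis gives

$$\mathrm{mc}(G)\ge(\alpha+\varepsilon)(\varphi(G)-\varphi')\ge(\alpha+\varepsilon)\varphi(G)-2\varphi'.$$

Add twice the first inequality to $c$ times the second. We obtain $\mathrm{mc}(G)\ge(\alpha+c\varepsilon/3)\varphi(G)$, which implies the assertion. □

**Theorem 3.** *There is an absolute constant $C$ such that, for every $d\ge1$, every graph with nonnegative weights and an orientation with out-degrees at most $d$ satisfies*

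$$\varphi(G)\le\big(\beta-(d+1)^{-C}\big)\,\mathrm{mc}(G).$$

**Proof.** Take a critical assignment. For each edge directed from $i$ to $j$, put into $L_i$ the normalized projection of $v_j$ on $v_i^\perp$. Every edge is then $0$-covered. Apply Lemmas 3 and 4. □

By theorems of Kostochka [14] and Thomason [17], graphs with no $K_q$ minor have average degree $O(q\sqrt{\log q})$. Repeatedly removing a vertex of least degree gives an orientation with out-degrees of this order. Theorem 3 and the examples of [9] therefore give the following.

**Corollary 2.** *On a minor-closed class with arbitrary nonnegative weights, the supremum of $\varphi/\mathrm{mc}$ is less than $\beta$ if and only if the class omits some graph.* □

## 6. Graphs with no odd $K_t$ minor

An *odd $K_t$ minor* consists of $t$ vertex-disjoint trees in $G$ and a 2-colouring of their vertices, proper on each tree, such that every two trees are joined by a monochromatic edge. Graphs without such a minor can be dense, as complete bipartite graphs show. So Theorem 3 is not enough for them.

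We use two known results.

**Theorem 4** (Geelen, Gerards, Reed, Seymour and Vetta [10]). *There is a constant $c$ with the following property. Suppose that $G$ has no odd $K_t$ minor and has a $K_q$ minor with $q\ge ct\sqrt{\log t}$. Then there are a set $X$ of fewer than $8t$ vertices and a bipartite block of $G-X$ that meets every branch set of this minor disjoint from $X$.* □

**Theorem 5** (Carmesin, Diestel, Hamann and Hundertmark [3, Theorem 2.3]). *For every $r$, every graph has a tree-decomposition in which adjacent bags share at most $r$ vertices, and any two subsets of one bag having the same size $l\le r+1$ are joined in the graph by $l$ disjoint paths.* □

Decompositions of odd-minor-free graphs into sparse and nearly bipartite pieces go back to [6]. The next lemma is a version adapted to cuts. The exchange in its proof is the familiar submodularity argument for the cut function.

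For $x\in\{\pm1\}^V$, let $w(x)$ be the weight of the corresponding cut. An edge $ij$ is *reversed* by a pair $x,x'$ if $x_i=x_j=-x_i'=-x_j'$.

**Lemma 5.** *Let $t\ge3$, and let $G$ have no odd $K_t$ minor. There are a partition of $V$ into sets $N_b$, sets $Y_b\subset V$ of size $O(t^2)$, and sets $F_b$ of edges with both ends in $N_b$, such that:*

(i) *the edges outside $\bigcup_bF_b$ have an orientation with out-degrees $O(t^2)$;*

(ii) *for all $x,x'\in\{\pm1\}^V$,*

$$w(x)+w(x')+2\sum_{b:\ x=x'\text{ on }Y_b}\ \sum_{e\in F_b\text{ reversed}}w_e\le2\,\mathrm{mc}(G).$$

**Proof.** Take a decomposition from Theorem 5 with $r=8t$, and root its tree. For a node $b$, let $B_b$ be its bag. Let $A_b$ be the intersection of $B_b$ with the parent bag, or the empty set at the root. Put $N_b=B_b\setminus A_b$. Let $E_b$ consist of the edges inside $B_b$ that have an end in $N_b$. The sets $N_b$ partition $V$, and the sets $E_b$ partition $E$. Let $G_b$ be the graph formed by the sets $B_c$ and $E_c$ for all $c$ in the subtree rooted at $b$, and let $V_b$ be its vertex set.

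Fix an integer $q=O(t\sqrt{\log t})$ that exceeds $16t$ and is large enough for Theorem 4.

(i) We direct each edge of $E_b\setminus F_b$ out of a vertex of $N_b$, so it suffices to bound the out-degrees at one node. Edges between $N_b$ and $A_b$ are directed towards $A_b$. They contribute at most $8t$ to each out-degree.

If $G[B_b]$ has no $K_q$ minor, put $Y_b=F_b=\emptyset$. The edges inside $N_b$ have an orientation with out-degrees $O(q\sqrt{\log q})=O(t^2)$.

Otherwise apply Theorem 4 to $G$ and to a $K_q$ minor of $G[B_b]$. We obtain $X$ and a bipartite block with vertex set $U$, where $|U\cap B_b|\ge q-|X|>8t$. Since $U$ is a block of $G-X$, each component $K$ of $G-X-U$ has at most one neighbour in $U$. So $K$ has at most $8t$ neighbours outside itself, and there cannot be $8t+1$ disjoint paths from $K$ to $U$. Theorem 5 now forces $|K\cap B_b|\le8t$. Thus each vertex of $B_b\setminus(U\cup X)$ has at most $16t$ neighbours in $B_b$.

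Let $F_b$ be the set of edges inside $U\cap N_b$. Direct any other edge inside $N_b$ towards an end in $X$ if it has one, and otherwise away from an end outside $U$. The out-degrees are $O(t)$.

Let $Y_b$ be the union of $A_b$, of $X\cap B_b$, and of the sets $A_c$ for those children $c$ for which $V_c\setminus A_c$ meets $X$. The sets $V_c\setminus A_c$ are disjoint, so there are fewer than $8t$ such children. Hence $|Y_b|=O(t^2)$.

(ii) Let $M_b(x)$ be the largest weight of a cut of $G_b$ whose signs agree with $x$ on $A_b$. Let $w_b(x)$ be the weight of the edges of $E_b$ cut by $x$. Put

$$r_b(x)=M_b(x)-w_b(x)-\sum_{c\text{ child of }b}M_c(x).$$

Keep $x$ on $B_b$, and extend it optimally to $V_c$ for each child $c$. The resulting sign vector $y$ cuts weight $M_b(x)-r_b(x)$ in $G_b$. Hence $r_b(x)\ge0$. The sum over all nodes telescopes:

$$\sum_br_b(x)=\mathrm{mc}(G)-w(x).$$

It is therefore enough to prove that, when $x=x'$ on $Y_b$,

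$$r_b(x)+r_b(x')\ge2\sum_{e\in F_b\text{ reversed}}w_e.\tag{8}$$

We may assume $F_b\ne\emptyset$, so that $X$ and $U$ are defined. Form the extensions $y,y'$ of $x,x'$, choosing them equal on $V_c$ whenever $A_c\subset Y_b$. Then $y=y'$ on $A_b\cup(X\cap V_b)$, and $M_b(x)=M_b(x')$.

Let $\omega:U\to\{\pm1\}$ be a proper colouring of the block, and put

$$Z_0=\{i\in U\cap V_b:\ y_i=\omega_i=-y_i'\}.$$

Let $Z$ be the union of $Z_0$ and the components of $G-X-U$ that have a neighbour in $Z_0$. Exchange the values of $y$ and $y'$ on $Z\cap V_b$. The values on $A_b$ do not change, so each of the two new cuts of $G_b$ has weight at most $M_b(x)$.

The total contribution of an edge $ij$ to the two cuts can change only if it has one end $i\in Z$ and the other end $j\notin Z$ satisfies $y_j\ne y_j'$. In that case $j\notin X$, and the definition of $Z$ forces $i\in Z_0$ and $j\in U\setminus Z_0$. Then $y_j=-\omega_j=\omega_i=y_i$. The edge was in neither cut before the exchange, and it is in both afterwards.

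Every reversed edge of $F_b$ is of this kind, because its ends have opposite colours. Comparing the total weights before and after the exchange gives (8). □

**Theorem 6.** *There is an absolute constant $C$ such that, for every $t\ge3$, every graph with nonnegative weights and no odd $K_t$ minor satisfies*

$$\varphi(G)\le(\beta-t^{-C})\,\mathrm{mc}(G).$$

**Proof.** By Lemma 4, it suffices to show that $\mathrm{mc}(G)\ge H+t^{-O(1)}W$ for every critical assignment.

Apply Lemma 5. For $i\in N_b$, consider the vectors $v_y$, where $y$ is an out-neighbour of $i$ or belongs to $Y_b$. Let $L_i$ consist of their nonzero projections on $v_i^\perp$, normalized. Choose an integer $d=O(t^2)$, $d\ge1$, that bounds all $|L_i|$ and all $|Y_b|$, and put $\delta=(d+1)^{-k}$.

Call an edge *uncovered* if it is not $\delta$-covered. If the uncovered edges have weight at most $c_1W$, Lemma 3 finishes the proof. Assume that their weight is larger.

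Let $e=ij$ be uncovered. It belongs to some $F_b$. We claim that

$$\operatorname{dist}(v_y,P_e)>\delta/4\quad\text{for all }y\in Y_b.\tag{9}$$

The lines through $v_i$ and $v_j$ form an angle greater than $\pi/4$. So the line through $v_y$ forms an angle greater than $\pi/8$ with one of them, say the first. The projection of $v_y$ on $v_i^\perp$ has length greater than $\frac14$, and it has the same distance to $P_e$ as $v_y$. If (9) failed, its normalization would cover $e$.

Let $g,g'$ be independent standard Gaussian vectors, and let $\tau=\delta/(24d)$. Let $x$ and $x'$ be the hyperplane cuts given by $g$ and $g+\tau g'$. Each has expected weight $H$.

Let $\Pi$ be the orthogonal projection on $P_e$, and let $u$ be the unit vector along $v_i+v_j$. Then $\langle u,v_i\rangle=\langle u,v_j\rangle=\cos(\theta_e/2)>\frac13$. Consider the event

$$\Omega=\big\{\,|\Pi g-\tau u|\le\tau/6,\quad|\Pi g'+2u|\le1/6\,\big\}.$$

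Its probability is at least $c_3\tau^2$ for an absolute $c_3>0$. On $\Omega$ we have $|\Pi(g+\tau g')+\tau u|\le\tau/3$. Hence $x_i=x_j=1$ and $x_i'=x_j'=-1$, so $e$ is reversed.

Now let $y\in Y_b$. Given $\Pi g$ and $g'$, the variable $\langle g,v_y\rangle$ is normal, with standard deviation greater than $\delta/4$ by (9). The event $x_y\ne x_y'$ requires $|\langle g,v_y\rangle|\le\tau|\langle g',v_y\rangle|$. Its conditional probability is thus at most $4\tau|\langle g',v_y\rangle|/\delta$. Moreover

$$\mathbb E\big[\,|\langle g',v_y\rangle|\;\big|\;\Omega\big]\le\tfrac{13}6+\sqrt{2/\pi}<3.$$

It follows that $\Pr(x_y\ne x_y'\mid\Omega)\le12\tau/\delta=1/(2d)$.

Since $|Y_b|\le d$, with probability at least $c_3\tau^2/2$ the edge $e$ is reversed and $x=x'$ on $Y_b$. This holds for every uncovered edge, with the same pair $x,x'$. Taking expectations in Lemma 5(ii), we get

$$\mathrm{mc}(G)\ge H+\tfrac12c_1c_3\tau^2W.$$

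As $\tau\ge t^{-O(1)}$, the proof is complete. □

## 7. Final remarks

The polynomial form of Theorem 3 is necessary. Buhai et al. [2, Theorem 1.4] construct graphs of maximum degree at most $d$ with $\varphi/\mathrm{mc}\ge\beta-O((\log d)^2/d)$. So, as $d\to\infty$, the worst ratio is $\beta-d^{-\Theta(1)}$, both for maximum degree $d$ and for out-degree $d$. We have not determined the exponent.

Let $\beta_t$ be the supremum of $\varphi/\mathrm{mc}$ over graphs with nonnegative weights and no odd $K_t$ minor. By (1) and [12], $\beta_5=(25+5\sqrt5)/32$. Theorem 6 gives $\beta_t\le\beta-t^{-C}$. The examples of [9] show that $\beta_t\to\beta$, so the constant in (1) cannot hold for all $t$. We leave open the exact rate of convergence, and whether $\beta_6=\beta_5$.

## References

[1] A. Avidor and U. Zwick, "Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT," in: *APPROX–RANDOM* (2005) pp. 14–25.

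[2] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev and Y. Makarychev, "Optimal algorithms and hardness for Max-Cut in bounded degree graphs," arXiv:2610.27216 (2026).

[3] J. Carmesin, R. Diestel, M. Hamann and F. Hundertmark, "$k$-Blocks: a connectivity invariant for graphs," *SIAM Journal on Discrete Mathematics* 28 (2014) 1876–1891.

[4] H.-C. Chang, S. Ghoshal and E. Lee, "Max Cut with small-dimensional SDP solutions," arXiv:2604.13971 (2026).

[5] C. Delorme and S. Poljak, "Laplacian eigenvalues and the maximum cut problem," *Mathematical Programming* 62 (1993) 557–574.

[6] E.D. Demaine, M. Hajiaghayi and K. Kawarabayashi, "Decomposition, approximation, and coloring of odd-minor-free graphs," in: *SODA* (2010) pp. 329–344.

[7] U. Feige, M. Karpinski and M. Langberg, "Improved approximation of Max-Cut on graphs of bounded degree," *Journal of Algorithms* 43 (2002) 201–219.

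[8] U. Feige and M. Langberg, "The RPR² rounding technique for semidefinite programs," *Journal of Algorithms* 60 (2006) 1–23.

[9] U. Feige and G. Schechtman, "On the optimality of the random hyperplane rounding technique for MAX CUT," *Random Structures & Algorithms* 20 (2002) 403–440.

[10] J. Geelen, B. Gerards, B. Reed, P. Seymour and A. Vetta, "On the odd-minor variant of Hadwiger's conjecture," *Journal of Combinatorial Theory, Series B* 99 (2009) 20–29.

[11] M.X. Goemans and D.P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *Journal of the ACM* 42 (1995) 1115–1145.

[12] B. Guenin, "A characterization of weakly bipartite graphs," *Journal of Combinatorial Theory, Series B* 83 (2001) 112–168.

[13] J.-T. Hsieh and P.K. Kothari, "Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm," in: *ICALP* (2023).

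[14] A.V. Kostochka, "Lower bound of the Hadwiger number of graphs by their average degree," *Combinatorica* 4 (1984) 307–316.

[15] S. Poljak, "Polyhedral and eigenvalue approximations of the max-cut problem," in: *Sets, Graphs and Numbers* (North-Holland, Amsterdam, 1992).

[16] S. Poljak and F. Rendl, "Nonpolyhedral relaxations of graph-bisection problems," *SIAM Journal on Optimization* 5 (1995) 467–487.

[17] A. Thomason, "An extremal function for contractions of graphs," *Mathematical Proceedings of the Cambridge Philosophical Society* 95 (1984) 261–265.
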